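# $\mathcal X$-Armed Bandits: Optimizing Quantiles under Wasserstein Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax simple regret for maximizing a quantile of a stochastic black box whose output law is Hölder in the Wasserstein distance $\mathcal W_p$, $p<\infty$. With $T$ queries and near-optimality dimension $d$, the StoROO algorithm guarantees $T^{-1/(d+2)}$ up to logarithms. We show that the optimal rate is $T^{-1/(d_*+2)}$, where $d_*=\max\{dp/(p+1),\,d-\theta\}$ and $\theta\in[0,1]$ is explicit. For bounded densities $\theta=1$, so the gain is polynomial. With no upper bound on the density, the worst-case exponent of StoROO cannot be improved. Our bounds match up to constants, except at the elbow $d=(p+1)\theta$, where they match up to logarithms. The algorithm is a knockout tournament on the partition tree that uses smoothed indicators as control variates.

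## 1. Introduction

Let $\mathcal X=[0,1]^D$. Querying a black box at $x\in\mathcal X$ returns an independent draw from an unknown law $P_x$ on $[0,1]$, with distribution function $F_x$. For a fixed $\tau\in(0,1)$, the objective is the quantile $g(x)=\inf\{y:F_x(y)\ge\tau\}$, assumed to reach its maximum $g^*$ at some $x^*$. After $T$ adaptive queries the forecaster recommends a point $x_T$ and suffers the simple regret $r_T=g^*-g(x_T)$.

For the mean, the rate $T^{-1/(d+2)}$ is classical (Kleinberg et al., 2008; Bubeck et al., 2011; Munos, 2014). Potfer and Perchet (2026) give instance-dependent refinements for the cumulative regret. Singh (2021) shows that optimizing over a Besov class is as hard as optimizing over the Hölder class in which it embeds. Quantile bandits with finitely many arms are studied by Szörényi et al. (2015) and Nikolakakis et al. (2021). For a continuum of arms, Torossian, Garivier and Picheny (2019) introduced StoROO and proved that it reaches $(\log T/T)^{1/(d+2)}$ for quantiles and for the CVaR. Dey et al. (2026) likewise recover risk-neutral rates for prospect-theoretic objectives with known noise laws.

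Torossian et al. point out that each risk comes with its own metric on distributions. The CVaR inherits its regularity from $\mathcal W_1$, whereas for quantiles they use the uniform distance between quantile functions, that is, $\mathcal W_\infty$. This raises a question: *what does it cost to optimize a quantile when the laws are only regular in $\mathcal W_1$, or in $\mathcal W_p$?* Such regularity is used for estimating whole conditional laws (Bénézet et al., 2024; Park et al., 2026), but we know of no work on this question.

The direct answer is that a $\gamma$-Hölder family in $\mathcal W_p$ has a $\frac{\gamma p}{p+1}$-Hölder quantile, to which StoROO applies. We show that one can often do polynomially better. In the worst case over $d$, the budget needed for regret $\epsilon$ is $\epsilon^{-a}$, up to logarithms, with $a$ as follows.

| Problem | Exponent $a$ |
|---|---|
| Mean (classical) | $2+\frac D\gamma$ |
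| Quantile, bound of StoROO | $2+\frac D\gamma+\frac{D}{p\gamma}$ |
| Quantile, minimax, density bounded below (this paper) | $2+\frac D\gamma+\frac{D}{p\gamma}$ |
| Quantile, minimax, density bounded below and above (this paper) | $2+\frac D\gamma+\big(\frac{D}{p\gamma}-1\big)^+$ |

An upper bound on the density is not needed to estimate a quantile, yet it changes the exponent for optimizing one.

Two of our tools are borrowed. Noisy knockout tournaments go back to Feige et al. (1994); see also Falahatgar et al. (2017). Telescoping sums with decreasing variances are the principle of multilevel Monte Carlo (Heinrich, 2001), which Giles et al. (2015) combined with smoothed indicators. Here the smoothing width is tied to the depth in the partition, and the resulting comparisons need only be valid around $x^*$.

Section 2 states the assumptions. Section 3 presents the algorithm and bounds its regret. Section 4 gives the lower bounds and two particular cases. All proofs are in the appendix.

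## 2. Problem setup

### 2.1 Hierarchical partitioning

We use the sup norm and the dyadic partition of $\mathcal X$. A cell of depth $h$ has side $2^{-h}$ and $K=2^D$ children. The cell of depth $h$ containing $x^*$ is $\mathcal P_h^*$, and its center is $x_h^*$. Given $p\in[1,\infty)$ and $\gamma>0$, set
$$\bar\gamma=\frac{\gamma p}{p+1},\qquad e_h=2^{-\bar\gamma h},\qquad \mathcal X_\epsilon=\{x:g(x)\ge g^*-\epsilon\}.$$
We write $P_x\phi=\int\phi\,dP_x$. Note that $g(x)>t$ if and only if $F_x(t)<\tau$.

### 2.2 Regularity assumptions

Fix $\beta,B,C\ge1$, $b\in(0,\tau]$, $s\in[0,1]$ and $d\in(0,D/\bar\gamma]$. Let $m(u)=\tau-F_{x^*}(g^*-u)$.

**Assumption 1:** $\mathcal W_p(P_x,P_{x^*})\le\beta\|x-x^*\|^\gamma$ for all $x\in\mathcal X$.

**Assumption 2:** $bu\le m(u)\le Bu^s$ for all $u\in(0,1]$.

**Assumption 3:** For all $h\ge0$, the set $\mathcal X_{e_h}$ meets at most $Ce_h^{-d}$ cells of depth $h$.

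Assumption 2 concerns only the law at the optimum. Its left inequality holds for some $b$ if the density is bounded below near $g^*$. Its right inequality holds with $s=1$ if the density is bounded above, and is void for $s=0$. Assumption 3 bounds the near-optimality dimension associated with the exponent $\bar\gamma$, and is void for $d=D/\bar\gamma$.

All parameters are known to the forecaster, and $\lesssim$ hides constants that depend only on them. Let $\mathcal R_T$ be the minimax value of $\mathbb E r_T$ under Assumptions 1–3.

**Proposition 1.** *(i) For all $x\in\mathcal X$ and $u>0$,*
$$F_x(g^*-2u)\le\tau-m(u)+\big(\beta\|x-x^*\|^\gamma/u\big)^p.\tag{1}$$
*In particular $g^*-g(x)\lesssim\|x-x^*\|^{\bar\gamma}$.*

*(ii) Let $s_*=\max\{s,\,1-dp\gamma/D\}$. There is $B_*\ge1$, depending only on the parameters, such that $m(u)\le B_*u^{s_*}$ for all $u>0$.*

Part (i) is the smoothness condition of StoROO. Part (ii) says that a small near-optimality dimension prevents mass from piling up just below the optimal quantile. We define
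$$\sigma=s_*+p(1-s_*),\qquad\theta=\frac{s_*}{\sigma},\qquad d_*=\max\Big\{\frac{dp}{p+1},\ d-\theta\Big\}.$$
The two terms of the maximum coincide when $d=(p+1)\theta$. We call this case the *elbow*.

## 3. Stochastic Knockout Optimization

### 3.1 The StoKO algorithm

The idea is simplest for bounded densities. Given a threshold $t$ slightly below $g^*$, we look for a point where $F_x(t)$ is small. Replace $\mathbf 1_{y\le t}$ by a ramp $\phi$ of width $w$. Within distance about $(\epsilon w^{1/p})^{1/\gamma}$ of $x^*$, the mean $P_x\phi$ is unknown but constant up to $\epsilon$. Two such points can therefore be compared through $\mathbf 1_{y\le t}-\phi(y)$, whose variance is of order $w$. Comparisons inside small cells are numerous, but each is cheap.

**Ramps.** Let $\Lambda=(\beta^p+8)/b$ and $\Gamma=\max\{4\Lambda,(8\beta B_*)^p\}$. Let $k_0\geq 1$ be the first depth with $\Lambda e_{k_0}\le1$, and put
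$$\zeta=\bar\gamma\min\{d,\,|d-(p+1)\theta|\},\qquad\kappa=\min\{\gamma,\,\zeta/(2p+10)\}.$$
Fix a depth $k\ge k_0$ and a threshold $t$. Set $h^\circ=kp/(p+1)$ if $d<(p+1)\theta$, and $h^\circ=k$ otherwise. Let $a_0,\dots,a_{k-1}$ be proportional to $2^{-\kappa|h-h^\circ|}$ with sum one. For $0\le h<k$ define
$$\xi_h=a_he_k,\qquad z_h=\frac{2^{-\gamma h}}{\xi_h},\qquad w_h=\Gamma z_h^{p/\sigma},\qquad V_h=3B_*\Gamma\min\{1,z_h^{p\theta}\},$$
$$\phi_h(y)=\min\Big\{1,\Big(\frac{t-y}{w_h}-1\Big)^+\Big\},\qquad\text{and let}\qquad\phi_k(y)=\mathbf 1_{y\le t}.$$
Since $\kappa\le\gamma$, the widths $w_h$ are nonincreasing, so $\phi_0\le\dots\le\phi_k$.

For $\psi$ with values in $[0,1]$, an *$(h,\delta)$-measurement of $\psi$ at $x$* averages $\psi$ over $\lceil V_h/(\delta\xi_h^2)\rceil$ fresh draws from $P_x$. It returns the minimum of this average and $V_h$.

The next two procedures take a set $A$ of centers of depth-$k$ cells, the threshold $t$, and $\eta\in(0,1)$.

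**Knockout$(A,t,\eta)$.** Each point of $A$ is the champion of its depth-$k$ cell. For $h=k-1,\dots,0$ and each depth-$h$ cell meeting $A$, make an $(h,\eta a_h/K)$-measurement of $\phi_k-\phi_h$ at the champion of each child meeting $A$. The point with the smallest result becomes the champion of the cell. Return the champion of the root, or any point if $A$ is empty.

**Prune$(A,t,\eta)$.** For $0\le h<k$ let $\ell_h=\lceil1/(\eta a_h)\rceil$. In each depth-$(h+1)$ cell meeting $A$, draw $\ell_h$ points independently and uniformly among the points of $A$ in that cell. At each of them make an $(h,\ell_h^{-2})$-measurement of $\phi_{h+1}-\phi_h$. Let $Z_h(x)$ be the largest result in the cell containing $x$. Keep the points $x\in A$ such that
$$Z_h(x)<V_h-\xi_h\ \text{ for all }h<k,\qquad\text{and}\qquad\sum_{h<k}Z_h(x)<\tau-e_k.\tag{2}$$
The maximum over random points is what lets Prune work without regularity away from $x^*$.

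**Search$(G,j)$.** Here $G$ is a guess of $g^*$ and $j\ge k_0$. Put $t_k=G-3\Lambda e_k$ and $\eta_k=1/(8K(j-k+1)^2)$. Let $A_{k_0}$ contain all centers of depth $k_0$. For $k=k_0,\dots,j-1$, let $A_{k+1}$ consist of the centers of the children of the cells kept by Prune$(A_k,t_k,\eta_k)$. Return Knockout$(A_j,t_j,\eta_j)$.

The search stops and returns an arbitrary point if it is about to exceed $c_1L_je_j^{-d_*-2}$ queries. Here $c_1$ is the constant of Proposition 5, $L_j=1$ off the elbow, and $L_j=j^{p+6}$ at the elbow.

> **Algorithm 1: StoKO**
>
> **Input:** a final depth $H\ge k_0$. **Initialization:** $S_{k_0-1}=0$.
>
> **For** $j=k_0,\dots,H$:
>
> 1. For each integer $0\le i\le2^{\gamma+2}$, run Search$(S_{j-1}+i\Lambda e_j,\,j)$ independently $\lceil\gamma\rceil(H-j+1)$ times.
> 2. Score each returned point by the empirical $(\tau-e_H)$-quantile of $\lceil H^2e_H^{-2}\rceil$ fresh draws.
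> 3. Let $S_j$ be the highest score so far.
>
> **Return** a point with the highest score.

### 3.2 Analysis of the algorithm

We first control the ramps (Proposition 2), then the two procedures (Propositions 3 and 4), and then the search (Proposition 5). Call $t$ *$k$-admissible* if $2\Lambda e_k\le g^*-t\le4\Lambda e_k$. In Propositions 2–4, $k\ge k_0$ and $t$ is $k$-admissible.

**Proposition 2.** *The function $\phi_0$ vanishes on $[0,1]$, and:*

*(a) $F_x(t)\le\tau-8e_k$ for all $x\in\mathcal P_k^*$;*

*(b) $|P_x\phi_h-P_{x^*}\phi_h|\le\xi_h$ for all $h<k$ and $x\in\mathcal P_h^*$;*

*(c) $P_{x^*}\phi_h\ge\tau-V_h$ for all $h<k$.*

Only the matches on the path from $x^*$ to the root matter in the tournament. No union bound over the cells is therefore needed.

**Proposition 3.** *If $x_k^*\in A$, then with probability at least $1-\eta$ Knockout returns a point $x$ with $F_x(t)\le\tau-4e_k$.*

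**Proposition 4.** *If $x_k^*\in A$, Prune keeps it with probability at least $1-\eta$. For any $A$, the expected number of kept points with $g(x)\le t$ is at most $2\eta|A|$.*

**Proposition 5.** *There is $c_1$, depending only on the parameters, such that the following holds. If $|G-g^*|\le\Lambda e_j$, then with probability at least $3/4$ Search$(G,j)$ returns a point $x$ with $F_x(g^*-4\Lambda e_j)\le\tau-4e_j$.*

**Theorem 6.** *Under Assumptions 1–3, StoKO makes at most $c_2L_He_H^{-d_*-2}$ queries, where $c_2$ depends only on the parameters, and its expected regret is $\lesssim e_H$. With the largest $H$ for which this number of queries is at most $T$, and for $T$ large enough,*
$$\mathbb E r_T\lesssim T^{-\frac1{d_*+2}}\quad\text{off the elbow},\qquad\qquad\mathbb E r_T\lesssim\Big[\frac{(\log T)^{p+6}}{T}\Big]^{\frac1{d_*+2}}\quad\text{at the elbow}.$$

## 4. Optimality of the rate

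### 4.1 Lower bounds

In this section $\beta$, $B$, $C$ and $1/b$ exceed a constant depending only on $(D,\tau,p,\gamma,s,d)$, and $T$ is large enough.

**Theorem 7.** *For all $p\in[1,\infty)$, $\gamma>0$, $s\in[0,1]$ and $d\in(0,D/\bar\gamma]$,*
$$\mathcal R_T\gtrsim T^{-\frac1{d_*+2}}.$$
*The bound still holds under all of the following additional restrictions:*

- *every $P_x$ has a density at least $1/3$ on $[0,1]$;*
- *if $s=1$, these densities are uniformly bounded above;*
- *if $\gamma\le1$, then $\mathcal W_p(P_x,P_{x'})\le\beta\|x-x'\|^\gamma$ for all $x,x'$.*

At the elbow, a logarithmic factor cannot be avoided in general.

**Proposition 8.** *Let $s=1$, $d=D/\bar\gamma$ and $D=p\gamma$, so that $d_*=p$. Then*
$$\mathcal R_T\gtrsim\Big[\frac{(\log T)^{p+1}}{T}\Big]^{\frac1{p+2}}.$$

### 4.2 Two particular cases

**Bounded density ($s=1$).** Here $d_*=\max\{dp/(p+1),d-1\}<d$, so the exponent of StoROO is improved for every $d>0$. In the worst case $d=D/\bar\gamma$,
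$$d_*=\frac D\gamma+\Big(\frac D{p\gamma}-1\Big)^+.$$
Theorems 6 and 7 and Proposition 8 then show that $\mathcal R_T\asymp T^{-\gamma/(2\gamma+D)}$, the classical rate for a $\gamma$-Hölder mean, **if and only if $D<p\gamma$**. For a $\mathcal W_2$-Lipschitz family on the interval, the rate improves from $T^{-2/7}$ to $T^{-1/3}$. For a $\mathcal W_1$-Lipschitz family on the square, it improves from $T^{-1/6}$ to $T^{-1/5}$.

**No upper bound on the density ($s=0$).** Here $d_*=d$ if and only if $d\ge D/(p\gamma)$. The instances of Theorem 7 meet the density condition of StoROO. So the guarantee of Torossian et al. is optimal up to logarithms in this range, and polynomially suboptimal below it.

## 5. Conclusion

Under $\mathcal W_p$ regularity, the difficulty of optimizing a quantile is not determined by its near-optimality dimension and the cost of estimating it at one point. The relevant exponent is $d_*+2$, and a tournament that compares nearby points cheaply attains it.

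Three limitations remain. The exact power of the logarithm at the elbow is open. StoKO needs all the parameters, including $d$ and $C$, which StoROO does not require. Its constants are large, and we make no claim about its performance at practical budgets.

## Appendix A

### A.1 Details about the regularity assumptions

By Assumption 1, we can couple $Y\sim P_x$ and $Y^*\sim P_{x^*}$ so that $\|Y-Y^*\|_{L^p}\le\beta\|x-x^*\|^\gamma$.

**Proof of Proposition 1.**
(i) If $Y\le g^*-2u$, then $Y^*\le g^*-u$ or $|Y-Y^*|>u$. Markov's inequality gives (1). Hence $g(x)>g^*-2u$ whenever $u\le1$ and $bu^{p+1}>\beta^p\|x-x^*\|^{\gamma p}$. Since $g^*-g\le1$, the Hölder bound follows.

(ii) As $m\le1$, only the case $s_*>s$ needs a proof. Take $u=e_h/2$ and define $R\le1$ by $\beta R^\gamma=u\,m(u)^{1/p}$. By (1), every $x\in\mathcal X$ with $\|x-x^*\|<R$ lies in $\mathcal X_{e_h}$. These points have volume at least $R^D$, so Assumption 3 gives $R^D\le Ce_h^{D/\bar\gamma-d}$. Therefore
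$$u^pm(u)=\beta^pR^{\gamma p}\lesssim e_h^{\,p+1-dp\gamma/D},$$
that is, $m(e_h/2)\lesssim e_h^{s_*}$. This extends to all $u>0$ because $m$ is nondecreasing and at most one. ∎

### A.2 Proofs related to the analysis of StoKO

Since $2^{-\gamma k}=e_k^{1+1/p}$, we have $z_h\ge e_k^{1/p}$. As $\sigma\ge1$ and $\theta\le1$, it follows that
$$w_h\ge\Gamma e_k\ge4\Lambda e_k,\qquad z_h^{p\theta}\ge e_k\ge\xi_h,\qquad V_h\ge\xi_h.\tag{3}$$

**Proof of Proposition 2.**
We have $t\le1\le w_0$, so $\phi_0=0$ on $[0,1]$. Applying (1) with $u=\Lambda e_k\le1$ gives $F_x(t)\le\tau-b\Lambda e_k+\beta^pe_k$ on $\mathcal P_k^*$. This is (a).

We now drop the index $h$. By (3), $g^*-t\le w$. Thus
$$\tau-P_{x^*}\phi\le\tau-F_{x^*}(t-2w)\le m(3w)\le3B_*\Gamma z^{p\theta}.$$
The left side is also at most one, which proves (c).

For (b), we have $\|Y-Y^*\|_{L^p}\le\rho:=\beta2^{-\gamma h}=\beta\xi z$. If $\phi(Y)\ne\phi(Y^*)$, then either $|Y-Y^*|\ge w$ or $Y^*\in(t-3w,t)$. The latter event has probability at most $m(4w)\le4B_*w^{s_*}$. As $\phi$ is $1/w$-Lipschitz, the inequalities of Hölder and Markov give
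$$|P_x\phi-P_{x^*}\phi|\le\frac\rho w\big(4B_*w^{s_*}\big)^{1-1/p}+\Big(\frac\rho w\Big)^p.$$
The first term is at most $4B_*\rho\,w^{-\sigma/p}=4B_*\beta\,\Gamma^{-\sigma/p}\xi\le\xi/2$. Since $\sigma-p=-s_*(p-1)$, the second term equals $(\beta/\Gamma)^p\,\xi\,(\xi/z^{p\theta})^{p-1}$. By (3) this is at most $\xi/2$. ∎

Call an $(h,\delta)$-measurement of $\psi$ at $x$ *accurate* if it is within $\xi_h$ of $\min\{V_h,P_x\psi\}$.

**Lemma 9.** *Conditionally on the past, an $(h,\delta)$-measurement is accurate with probability at least $1-\delta$.*

**Proof.** Let $\mu=P_x\psi$. The average of $n$ draws has variance at most $\mu/n$. If $\mu\le V_h$, an inaccurate result requires a deviation larger than $\xi_h$. If $\mu>V_h$, it requires a deviation larger than $\mu-V_h+\xi_h$, which is at least $\xi_h\mu/V_h$ by (3). In both cases Chebyshev's inequality bounds the probability by $V_h/(n\xi_h^2)\le\delta$. ∎

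**Proof of Proposition 3.**
With probability at least $1-\eta$, all measurements that decide the champions of $\mathcal P_{k-1}^*,\dots,\mathcal P_0^*$ are accurate. Let $y_h$ be the champion of $\mathcal P_h^*$. On this event we show by downward induction that
$$F_{y_h}(t)\le\tau-8e_k+4\sum_{i=h}^{k-1}\xi_i.$$
The right side is at most $\tau-4e_k$, so the case $h=0$ is the claim. The case $h=k$ is Proposition 2(a).

Assume the bound at $h+1$, and let $\chi=\phi_k-\phi_h$. By Proposition 2(b) and (c),
$$P_{y_{h+1}}\chi\le(\tau-4e_k)-(\tau-V_h-\xi_h)\le V_h-3e_k.$$
The result of $y_h$ is no larger than that of $y_{h+1}$, so
$$\min\{V_h,P_{y_h}\chi\}\le P_{y_{h+1}}\chi+2\xi_h<V_h.$$
Hence $P_{y_h}\chi\le P_{y_{h+1}}\chi+2\xi_h$. Both points lie in $\mathcal P_h^*$, so also $P_{y_h}\phi_h\le P_{y_{h+1}}\phi_h+2\xi_h$. Adding these gives $F_{y_h}(t)\le F_{y_{h+1}}(t)+4\xi_h$. ∎

**Proof of Proposition 4.** Write $\psi_h=\phi_{h+1}-\phi_h$.

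**Step 1: the optimal cell is kept.** Set $\mu_h=P_{x^*}\phi_h$ for $h<k$, $\mu_k=F_{x_k^*}(t)$ and $\xi_k=0$. Then $|P_x\phi_h-\mu_h|\le\xi_h$ for all $h\le k$ and $x\in A\cap\mathcal P_h^*$.

With probability at least $1-\sum_h1/\ell_h\ge1-\eta$, all measurements entering the values $Z_h(x_k^*)$ are accurate. In that case
$$Z_h(x_k^*)\le\mu_{h+1}-\mu_h+2\xi_h+\xi_{h+1}.$$
Proposition 2 gives $\mu_{h+1}\le\tau-8e_k$, $\mu_h\ge\tau-V_h$ and $\mu_0=0$. Hence $Z_h(x_k^*)\le V_h-5e_k$, and by telescoping $\sum_hZ_h(x_k^*)\le\tau-5e_k$. So (2) holds.

**Step 2: most bad cells are removed.** Call $x\in A$ *missed at level $h$* if, in its depth-$(h+1)$ cell, some measurement of $\psi_h$ is inaccurate or all drawn points $x'$ satisfy $P_{x'}\psi_h<P_x\psi_h$.

The first event has probability at most $1/\ell_h$. If $x$ is itself uniform among the points of $A$ in the cell, the second has probability at most $1/(\ell_h+1)$, by exchangeability. The expected number of points missed at some level is thus at most $2|A|\sum_h1/\ell_h\le2\eta|A|$.

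Suppose that $g(x)\le t$ and $x$ is never missed. Then $Z_h(x)\ge\min\{V_h,P_x\psi_h\}-\xi_h$ for all $h$. If $P_x\psi_h\ge V_h$ for some $h$, the first condition of (2) fails. Otherwise $\sum_hZ_h(x)\ge F_x(t)-e_k\ge\tau-e_k$, and the second fails. ∎

**Proof of Proposition 5.** We first study the search without its query limit.

**Step 1: correctness.** Each $t_k$ with $k_0\le k\le j$ is $k$-admissible, and $\sum_k\eta_k<1/8$. By Propositions 3 and 4, the output satisfies $F_x(t_j)\le\tau-4e_j$ with probability at least $7/8$. Moreover $t_j\ge g^*-4\Lambda e_j$.

**Step 2: size of the tree.** A depth-$k$ center with $g(x)>t_k$ lies in $\mathcal X_{4\Lambda e_k}$. Fix an integer $h_0$ with $2^{\bar\gamma h_0}\ge4\Lambda$. Assumption 3 at depth $(k-h_0)^+$ shows that there are at most $CK^{h_0}e_k^{-d}$ such centers. By Proposition 4,
$$\mathbb E|A_{k+1}|\le CK^{h_0+1}e_k^{-d}+\tfrac14\mathbb E|A_k|,$$
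so $\mathbb E|A_k|\lesssim e_k^{-d}$ by induction.

Let $N_h$ be the number of depth-$h$ cells meeting $A_k$. It is at most $|A_h|$ for $k_0\le h\le k$, and at most $K^{k_0}$ for $h<k_0$. Hence $\mathbb EN_h\lesssim e_h^{-d}$.

**Step 3: number of queries.** At depth $k$, either procedure makes $\lesssim\eta_k^{-3}\sum_{h<k}N_{h+1}a_h^{-3}V_h\xi_h^{-2}$ queries. In expectation this is
$$\lesssim\eta_k^{-3}e_k^{-2}\sum_{h<k}a_h^{-(p+5)}J(h),\qquad J(h)=2^{\bar\gamma dh}\min\big\{1,(2^{-\gamma h}/e_k)^{p\theta}\big\}.$$
The function $\log_2J$ has slope $\bar\gamma d$ on $[0,kp/(p+1)]$ and slope $\bar\gamma(d-(p+1)\theta)$ afterwards. Furthermore
$$J\big(kp/(p+1)\big)=e_k^{-dp/(p+1)},\qquad J(k)=e_k^{-(d-\theta)}.$$
Therefore $J(h)\le e_k^{-d_*}2^{-\zeta|h-h^\circ|}$ on $[0,k]$.

Off the elbow, $\kappa>0$, so $a_h\gtrsim2^{-\kappa|h-h^\circ|}$. Since $(p+5)\kappa\le\zeta/2$, the sum over $h$ is $\lesssim e_k^{-d_*}$. At the elbow $a_h=1/k$, and the sum is at most $k^{p+6}e_k^{-d_*}$. The expected total number of queries is thus
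$$\lesssim\sum_{k\le j}(j-k+1)^6L_ke_k^{-d_*-2}\lesssim L_je_j^{-d_*-2}.$$
For $c_1$ large enough, Markov's inequality shows that the query limit is exceeded with probability at most $1/8$. ∎

**Proof of Theorem 6.**
The algorithm scores $O(H^2)$ points. Since $d_*>0$, its number of queries is always
$$\lesssim\sum_{j\le H}(H-j+1)L_je_j^{-d_*-2}+H^4e_H^{-2}\lesssim L_He_H^{-d_*-2}.$$

Let $\mathcal A$ be the event that each empirical distribution function used for scoring is uniformly within $e_H$ of the true one. The inequality $\mathbb P(\|\hat F_n-F\|_\infty>u)\le2e^{-2nu^2}$ (Massart, 1990) gives $\mathbb P(\mathcal A^c)\lesssim H^2e^{-2H^2}\lesssim e_H$. On $\mathcal A$, the score of a point $x$ is at most $g(x)$, and it exceeds every $t$ with $F_x(t)\le\tau-4e_H$.

Let $\mathcal I_j=\{0\le g^*-S_j\le4\Lambda e_j\}$. The event $\mathcal I_{k_0-1}$ always holds, because $\Lambda e_{k_0-1}>1$. On $\mathcal I_{j-1}$, one of the guesses of round $j$ is within $\Lambda e_j$ of $g^*$. If one run with this guess succeeds and $\mathcal A$ holds, then $\mathcal I_j$ holds. By Proposition 5,
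$$\mathbb P(\mathcal A\cap\mathcal I_{j-1}\cap\mathcal I_j^c)\le4^{-\lceil\gamma\rceil(H-j+1)}\le(e_H/e_{j-1})^2.$$
On $\mathcal A\cap\mathcal I_j$ we have $r_T\le g^*-S_H\le4\Lambda e_j$. Splitting according to the first $j$ at which $\mathcal I_j$ fails, we obtain
$$\mathbb Er_T\le\mathbb P(\mathcal A^c)+4\Lambda e_H+\sum_{j=k_0}^H4\Lambda\frac{e_H^2}{e_{j-1}}\lesssim e_H.\qquad∎$$

### A.3 Proofs related to the lower bounds

In this subsection, constants depend only on $(D,\tau,p,\gamma,s,d)$, and $\tau_0=\min\{\tau,1-\tau\}$. The first lemma is the usual change-of-measure argument. The second is a one-dimensional form of a known comparison with negative Sobolev norms (see Peyre, 2018).

**Lemma 10.** *Let $P^0$ be a black box, and let $(P^z)$ be black boxes indexed by a random $z$. Suppose that under $P^z$ every point outside a set $E_z$ has regret at least $\epsilon$. Suppose also that, for every $x$,*
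$$\mathbb P_z(x\in E_z)\le\tfrac14,\qquad\mathbb E_z\,\mathrm{KL}(P_x^0,P_x^z)\le\tfrac1{8T}.$$
*Then every algorithm has expected regret at least $\epsilon/2$ on some $P^z$.*

**Proof.** By the chain rule, the divergence between the laws of the transcript under $P^0$ and $P^z$ is at most $1/8$ on average over $z$. By the inequalities of Pinsker and Jensen, their total variation distance is at most $1/4$ on average. So the average probability that $x_T\in E_z$ under $P^z$ is at most $1/2$. ∎

**Lemma 11.** *Let two laws on $[0,1]$, with distribution functions $F$ and $\tilde F$, both have densities at least a function $f>0$. Then the $p$-th power of their $\mathcal W_p$ distance is at most $\int_0^1|F-\tilde F|^pf^{1-p}$.*

**Proof.** Let $I_u$ be the interval between $F^{-1}(u)$ and $\tilde F^{-1}(u)$. For $y\in I_u$ we have $|F(y)-\tilde F(y)|=|F(y)-u|+|u-\tilde F(y)|\ge\int_{I_u}f$. By Hölder's inequality,
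$$|I_u|^p\le\Big(\int_{I_u}f\Big)^{p-1}\int_{I_u}f^{1-p}\le\int_{I_u}|F-\tilde F|^{p-1}f^{1-p}.$$
Integrate over $u\in(0,1)$, using that $\{u:y\in I_u\}$ has measure $|F(y)-\tilde F(y)|$. ∎

**Proof of Theorem 7.**
Let $\epsilon$ be small. We use two constructions, one for each term of $d_*$, with the following parameters.

| | $\bar s$ | $\omega$ | $w$ | $R$ |
|---|---|---|---|---|
| coarse | $1$ | $1/2$ | $\tau_0/2$ | $\epsilon^{1/\gamma}$ |
| fine | $s_*$ | $\min\{1/2,\,2\epsilon^\theta/\tau_0\}$ | $\epsilon^{1/\sigma}$ | $\epsilon^{1/\bar\gamma}$ |

In both cases $\epsilon\le\omega\tau_0/2$, $\ \epsilon+w\le\tau_0$ and $\omega\asymp w^{\bar s}$.

**Step 1: moving mass across the quantile.** Let $I_-=[\tau-\epsilon-w,\tau-\epsilon]$ and $I_+=[\tau+\epsilon,\tau+\epsilon+w]$. Writing $U_I$ for the uniform law on $I$, define for $\lambda\in[0,1]$
$$\nu_\lambda=(1-\omega)U_{[0,1]}+(\omega\tau+\lambda\epsilon)U_{I_-}+\big(\omega(1-\tau)-\lambda\epsilon\big)U_{I_+}.$$
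The $\tau$-quantile $q_\lambda$ of $\nu_\lambda$ satisfies $q_\lambda\le q_0=\tau$ and $q_1\le\tau-\epsilon$. An interval of length $u\le1$ has mass at most $u+\omega\min\{1,u/w\}\lesssim u^{\bar s}$.

The density of $\nu_\lambda$ is at least $1/2$ everywhere, and at least $\omega\tau_0/(2w)$ on $I_\pm$. Bounding KL by the $\chi^2$ divergence, and using Lemma 11, we get
$$\mathrm{KL}(\nu_1,\nu_\lambda)\lesssim\frac{\epsilon^2}\omega,\qquad\mathcal W_p(\nu_\lambda,\nu_{\lambda'})\lesssim|\lambda-\lambda'|\,\epsilon\,(\epsilon+w^p\omega^{1-p})^{1/p}\lesssim|\lambda-\lambda'|R^\gamma.\tag{4}$$
In the fine case, the last step uses $w^p\omega^{1-p}\asymp w^\sigma=\epsilon$.

**Step 2: lowering the quantile.** For $0\le a\le\tau_0/2$ let $\Pi_a(y)=y-(a-|y-\tau|/2)^+$. This is an increasing bijection of $[0,1]$ with slopes in $[1/2,3/2]$.

Put $M(u)=u$ for $u\le\epsilon/2$, $M(u)=u^{\bar s}$ for $\epsilon/2<u\le1$, and $\Psi(a)=\int_0^aM^{1/p}$. By Step 1, $\nu_\lambda(|y-\tau|<2u)\lesssim M(u)$. For $a'<a$ we have $\Pi_{a'}(y)-\Pi_a(y)=\int_{a'}^a\mathbf 1_{|y-\tau|<2u}\,du$. Minkowski's inequality therefore gives
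$$\|\Pi_a-\Pi_{a'}\|_{L^p(\nu_\lambda)}\lesssim|\Psi(a)-\Psi(a')|.\tag{5}$$

**Step 3: the instances.** Let $\mathcal Z\subset\mathcal X$ be a finite $2R$-separated set, chosen in Step 4. For $z\in\mathcal Z$, define $a(x)$ and $\lambda_z(x)$ by
$$\Psi(a(x))=\min\{\Psi(\tau_0/2),\,\mathrm{dist}(x,\mathcal Z)^\gamma\},\qquad\lambda_z(x)=\min\{1,(\|x-z\|/R)^\gamma\}.$$
Let $P_x^z$ and $P_x^0$ be the images of $\nu_{\lambda_z(x)}$ and $\nu_1$ under $\Pi_{a(x)}$. Their densities are at least $1/3$, and are uniformly bounded above when $\bar s=1$.

Under $P^z$,
$$g(x)=\Pi_{a(x)}(q_{\lambda_z(x)})\le\min\{\tau-a(x),\,q_{\lambda_z(x)}\},\qquad g(z)=\tau.$$
So we may take $x^*=z$, and the regret is at least $\epsilon$ outside $E_z=\{x:\|x-z\|<R\}$. Since $P_z^z=\nu_0$, we have $\tau u/2\le m(u)\lesssim u^{\bar s}\le u^s$, which is Assumption 2.

By (4) and (5),
$$\mathcal W_p(P_x^z,P_{x'}^z)\lesssim\big|\|x-z\|^\gamma-\|x'-z\|^\gamma\big|+\big|\mathrm{dist}(x,\mathcal Z)^\gamma-\mathrm{dist}(x',\mathcal Z)^\gamma\big|.$$
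Taking $x'=z$ gives Assumption 1. For $\gamma\le1$, the right side is at most $2\|x-x'\|^\gamma$.

**Step 4: near-optimality dimension.** The finitely many depths with $e_h\ge\tau_0/2$ are absorbed in $C$. At the other depths, $x\in\mathcal X_{e_h}$ implies $a(x)\le e_h$, and hence
$$\mathrm{dist}(x,\mathcal Z)\le\big(e_hM(e_h)^{1/p}\big)^{1/\gamma}.\tag{6}$$
The right side equals $2^{-h}$ when $M(e_h)=e_h$.

*Coarse case.* Let $\alpha=d\bar\gamma/D\in(0,1]$ and $I=\{i\ge1:\lfloor\alpha i\rfloor>\lfloor\alpha(i-1)\rfloor\}$. Let $\mathcal Z_n$ be the set of points whose coordinates all have the form $\sum_{i\in I,\,i\le n}b_i2^{-i}$ with $b_i\in\{0,1\}$. This set is $2^{-n}$-separated and has $2^{D\lfloor\alpha n\rfloor}\asymp e_n^{-d}$ elements.

Take $\mathcal Z=\mathcal Z_n$ for the largest $n$ with $2^{-n}\ge2R$, so that $|\mathcal Z|\asymp\epsilon^{-dp/(p+1)}$. For every $h$, the set $\mathcal Z$ lies within $2^{-h}$ of $\mathcal Z_h$. By (6), $\mathcal X_{e_h}$ meets $\lesssim|\mathcal Z_h|\lesssim e_h^{-d}$ cells of depth $h$.

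*Fine case.* Let $\mathcal Z$ be a cubic grid with spacing $2R$ and $\lfloor\epsilon^{-d/D}/2\rfloor$ points per axis, so that $|\mathcal Z|\asymp\epsilon^{-d}$. Its side is at most $\epsilon^v$, where $v=1/\bar\gamma-d/D\ge0$, so it fits in $\mathcal X$.

If $e_h\le\epsilon/2$, then by (6) the set $\mathcal X_{e_h}$ meets $\lesssim|\mathcal Z|\lesssim e_h^{-d}$ cells. If $e_h>\epsilon/2$, the right side of (6) is $e_h^{(1+s_*/p)/\gamma}$. This is at most $e_h^v$, because $s_*\ge1-dp\gamma/D$. So $\mathcal X_{e_h}$ lies in a cube of side $\lesssim e_h^v=2^{-h}e_h^{-d/D}$, which meets $\lesssim e_h^{-d}$ cells.

Assumption 3 therefore holds in both cases.

**Step 5: conclusion.** Take $z$ uniform on $\mathcal Z$. The sets $E_z$ are disjoint, and $P_x^z=P_x^0$ outside $E_z$. By (4), for every $x$,
$$\mathbb E_z\,\mathrm{KL}(P_x^0,P_x^z)\lesssim\frac{\epsilon^2}{\omega|\mathcal Z|}\asymp\begin{cases}\epsilon^{2+dp/(p+1)}&\text{(coarse)},\\ \epsilon^{2+d-\theta}&\text{(fine)}.\end{cases}$$
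Choose the construction with the larger exponent, and apply Lemma 10 with $\epsilon=cT^{-1/(d_*+2)}$ for a small constant $c$. ∎

**Proof of Proposition 8.**
Assumption 3 is void here. Let $P_x^0=U_{[0,1]}$ and let $z$ be uniform on $\mathcal X$. For small $\delta$, define $P_x^z$ through
$$\ell_z(x)=\min\Big\{\tau_0,\ \max\Big(2\delta,\frac{\|x-z\|^D}{\delta^p}\Big)\Big\},\qquad F_x^z(y)=y-\delta\int_{\ell_z(x)}^{\tau_0}\mathbf 1_{|y-\tau|<u}\,\frac{du}u.$$
The density is $1\pm\delta/|y-\tau|$ when $\ell_z(x)<|y-\tau|<\tau_0$, and $1$ elsewhere. It thus lies in $[1/2,3/2]$.

Since $F_z^z\le F_x^z$, the point $z$ is a maximizer. The density bounds give Assumption 2, and also
$$g^*\ge\tau+\tfrac23\delta\log\frac{\tau_0}{2\delta}.$$
Lemma 11, Minkowski's inequality and $D=p\gamma$ give
$$\mathcal W_p(P_x^z,P_z^z)\lesssim\delta\big(\ell_z(x)^{1/p}-\ell_z(z)^{1/p}\big)\le\|x-z\|^\gamma,$$
which is Assumption 1.

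Outside $E_z=\{x:\|x-z\|^D<\delta^p\}$ we have $P_x^z=P_x^0$ and $g(x)=\tau$. Inside $E_z$, the $\chi^2$ bound gives $\mathrm{KL}(P_x^0,P_x^z)\le4\delta^2/\ell_z(x)$. Integrating in the variable $v=\|x-z\|^D$,
$$\mathbb E_z\,\mathrm{KL}(P_x^0,P_x^z)\lesssim\delta^2\int_0^{\delta^p}\min\Big\{\frac1\delta,\frac{\delta^p}v\Big\}\,dv\lesssim\delta^{p+2}\log\frac1\delta.$$
Lemma 10 applies with $\delta=c\,(T\log T)^{-1/(p+2)}$ for a small constant $c$. It yields $\mathcal R_T\gtrsim\delta\log(1/\delta)$, which is the stated bound. ∎
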